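# The Cost of Adapting to the Design in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Yuan (2012) showed that a data-driven roughness regularization predictor attains the minimax rate $n^{-\theta}$, $\theta=2r/(2r+1)$, without knowledge of the covariance kernel. Here $k^{-2r}$ is the eigenvalue decay determined jointly by the reproducing kernel and the covariance kernel, and the random curve must satisfy kurtosis and tail conditions. We determine what adaptation costs without these conditions, for centered curves and Gaussian noise. Over the design distributions whose minimax rate is $n^{-\theta}$, the best rate that one predictor can guarantee is $n^{-\theta^2}$, up to a logarithmic factor. The lower bound covers nonlinear predictors and holds even when the covariance kernel is known. The upper bound is attained by the predictor of Cai and Yuan. For $r\ge1$ we also find the optimal exponent when the kernel-smoothed curve has $q$ finite moments; the loss disappears exactly when $q\ge4r+2$. Finally, when the covariance is known, order $n^{1+1/(2r)}$ unlabeled curves suffice to match, in probability, the minimax risk of every design, and this exponent cannot be lowered.

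**Keywords:** Adaptive prediction, functional linear model, heavy tails, minimax rate of convergence, reproducing kernel Hilbert space, unlabeled data.

## 1 Introduction

A prediction method for functional data is usually applied with little knowledge of how the curves are distributed. Consider the functional linear model
$$Y=\eta_0(X)+\epsilon,\qquad \eta_0(X)=\int_{\mathcal T}X(t)\beta_0(t)\,dt. \tag{1}$$
The curve $X$ is centered and square integrable with law $P$. The noise $\epsilon\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $X$. The slope $\beta_0$ lies in the unit ball $\mathcal B$ of a reproducing kernel Hilbert space $\mathcal H(K)$. A predictor $\tilde\eta_n$ built from $n$ independent copies of $(X,Y)$ has excess risk
$$\mathcal E(\tilde\eta_n)=\mathbb E^*[\tilde\eta_n(X^*)-\eta_0(X^*)]^2,$$
where $\mathbb E^*$ averages over a new curve $X^*\sim P$.

Let $C$ be the covariance operator of $X$. Suppose that the eigenvalues of $K^{1/2}CK^{1/2}$ decay like $k^{-2r}$, and put $\theta=2r/(2r+1)$. Cai and Yuan (2012) proved a minimax lower bound of order $n^{-\theta}$ for every such $P$. They attained it adaptively under two further conditions: linear functionals of $X$ have bounded kurtosis, and $\|K^{1/2}X\|$ has a sub-Gaussian tail. For bounded covariates the kurtosis condition is known to be unnecessary (see Mourtada and Rosasco, 2022).

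Some restriction on $P$ is unavoidable, since a direction of large variance may be carried by events that never occur in the sample. The strongest possible extension of the adaptation theorem would therefore give a predictor that attains $n^{-\theta}$ *whenever a statistician who knows $P$ can attain it*.

There are reasons to expect such a result. The curves are ancillary for $\beta_0$. For unconstrained regression in finite dimension, least squares is exactly minimax under every nondegenerate design (Mourtada, 2022). For ellipsoidal constraints, the closest work is that of Pathak, Wainwright and Xiao (2024), who characterize the minimax risk of a general design up to constants. Their estimator, however, is computed from the design distribution.

We show that the extension is false, and that the cost of adaptation is to multiply the rate exponent by $\theta$. For every $P$ with the above eigenvalue decay, the Cai–Yuan predictor based on $n$ observations does as well, in probability and up to a constant, as the best predictor that knows $P$ and has order $n^\theta$ observations. No predictor can improve on this guarantee by more than a logarithmic factor for polynomial rates, even if it is given $C$. In particular, the minimax rate $n^{-\theta}$ becomes $n^{-\theta^2}$.

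That the law of an ancillary statistic can matter goes back to Brown (1990) and Robins and Ritov (1997). As in the latter paper, our informed predictor weights rarely visited design points by their known inverse probabilities. Here the phenomenon has to be produced for a global loss, with prescribed covariance, and without spoiling the informed rate at any sample size. Göpfert et al. (2019) give classification problems in which unlabeled data change the rate. In linear regression, Azriel et al. (2022) obtain gains from unlabeled data under misspecification, whereas (1) is correctly specified.

Section 2 gives the lower and upper bounds. Section 3 determines how many moments, or how many unlabeled curves, restore the minimax rate. Section 4 discusses the results. The proofs are in Section 5, with auxiliary results in the Appendix.

## 2 Optimal Rate of Adaptation

### 2.1 Notation and definitions

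We identify kernels with their integral operators and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L_2(\mathcal T)$. Put
$$Z=K^{1/2}X,\qquad T=K^{1/2}CK^{1/2},\qquad T_n=\frac1n\sum_{i=1}^nZ_i\otimes Z_i,\qquad \|g\|_T^2=\langle g,Tg\rangle .$$
Every $\beta_0\in\mathcal B$ equals $K^{1/2}f$ with $\|f\|\le1$, and then $\eta_0(X)=\langle Z,f\rangle$. Let $(s_k,\varphi_k)$ be the eigenpairs of $T$ in decreasing order. We assume throughout that
$$s_k\asymp k^{-2r}. \tag{2}$$
Since $T$ has finite trace, $r>1/2$. If $K$ has finite trace, as every continuous kernel on a compact domain does, then $K^{1/2}C^{1/2}$ is trace class and $r>1$.

A predictor is any measurable, possibly randomized, function of the data and the new curve. The minimax risk when $P$ is known is
$$R_n(P)=\inf_{\tilde\eta_n}\sup_{\beta_0\in\mathcal B}\mathbb E\,\mathcal E(\tilde\eta_n).$$
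For $0<\gamma\le\theta$, let $\mathcal P(r,\gamma)$ be the set of centered square integrable laws that satisfy (2) and $R_n(P)=O(n^{-\gamma})$. By Theorem 1 of Cai and Yuan (2012), $\mathcal P(r,\theta)$ consists of exactly those laws satisfying (2) for which $R_n(P)\asymp n^{-\theta}$.

### 2.2 Lower bound

**Theorem 1** *Let $K$ and $C$ satisfy (2), and let $0<\gamma\le\theta$. Let predictors $\tilde\eta_n$ be given for all $n$ in an infinite set. They may depend on $K$, $C$, $\gamma$ and $\sigma$. Then there are a law $P\in\mathcal P(r,\gamma)$ with covariance exactly $C$ and a slope $\beta_0\in\mathcal B$ such that*
$$\limsup_{n\to\infty}\ \mathbb P\left\{\mathcal E(\tilde\eta_n)\ge n^{-\theta\gamma}(\log n)^{-3}\right\}\ge\frac12 .$$

Neither $P$ nor $\beta_0$ depends on $n$. The theorem therefore rules out adaptation even when the constants in the risk bound may depend on the distribution of $(X,Y)$. It holds for every alignment of the two kernels, including perfect alignment.

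The construction writes one eigenfunction as a telescoping sum along each of many chains of design points. A statistician who knows $P$ can pool links from different chains. A sample of size $n$ contains many links, but with high probability it contains no complete chain. The sign of the slope along that eigenfunction then remains undetermined.

### 2.3 Upper bound

Let $\hat s_1\ge\hat s_2\ge\cdots$ be the eigenvalues of $T_n$. In the centered model, the predictor of Cai and Yuan is $\hat\eta_n(X)=\langle Z,\hat f\rangle$, where
$$\hat f=(T_n+\hat\rho I)^{-1}\frac1n\sum_{i=1}^nY_iZ_i .$$
Its tuning parameter is
$$\hat\rho=\inf\left\{u\ge\frac{\log n}{n}:\ \Lambda_n(x)\le\sqrt u\,x+u\ \text{ for all }x\in[0,1]\right\},\qquad \Lambda_n^2(x)=\frac1n\sum_k\min(\hat s_k,x^2).$$

**Theorem 2** *Assume (2) and let $\delta\in(0,1)$. There is a constant $A$, depending only on $\delta$, $\sigma$, $r$ and the constants in (2), such that for all large $n$,*
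$$\sup_{\beta_0\in\mathcal B}\mathbb P\left\{\mathcal E(\hat\eta_n)>A\,R_{\lfloor n^\theta/A\rfloor}(P)\right\}\le\delta .$$
*In particular, $\mathcal E(\hat\eta_n)=O_p(n^{-\theta\gamma})$, uniformly over $\mathcal B$, for every $P\in\mathcal P(r,\gamma)$.*

Theorems 1 and 2 identify $\theta\gamma$ as the optimal adaptive exponent on $\mathcal P(r,\gamma)$. One predictor attains it for all $r$ and $\gamma$. For $\gamma=\theta$ the rate is
$$n^{-\left(\frac{2r}{2r+1}\right)^2}.$$

## 3 Restoring the Minimax Rate

### 3.1 Moment conditions

For $q\ge2$, define
$$\kappa(q)=\begin{cases}\theta^2, & 2\le q\le 2/(1-\theta^2),\\ 1-2/q, & 2/(1-\theta^2)\le q\le4r+2,\\ \theta, & q\ge4r+2.\end{cases}$$

**Theorem 3** *(i) If $P\in\mathcal P(r,\theta)$ and $\mathbb E\|Z\|^q<\infty$, then $\mathcal E(\hat\eta_n)=O_p(n^{-\kappa(q)})$ uniformly over $\mathcal B$.*

*(ii) Let $K$ and $C$ satisfy (2) with $r\ge1$, and let $2\le q<4r+2$. For any predictors $\tilde\eta_n$ there are a law $P\in\mathcal P(r,\theta)$, with $\mathbb E\|Z\|^q<\infty$ and covariance dominated by $C$, and a slope $\beta_0\in\mathcal B$ such that*
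$$\limsup_{n\to\infty}\ \mathbb P\left\{\mathcal E(\tilde\eta_n)\ge n^{-\kappa(q)}(\log n)^{-3}\right\}\ge\frac12 .$$

For example, take $r=3$, which occurs in the first simulation of Cai and Yuan. The minimax exponent is $6/7$. With seven moments the best adaptive exponent is still $36/49$, and fourteen moments are needed to reach $6/7$.

### 3.2 Unlabeled curves

Suppose now that $N\ge n$ independent curves are observed, of which only $n$ have responses.

**Theorem 4** *Let $K$ and $C$ satisfy (2).*

*(i) For $N=n\lceil n^{1/(2r)}\rceil$ there is a predictor $\check\eta_n$, depending on $K$, $C$ and $\sigma$, such that for every centered law $P$ with covariance $C$,*
$$\sup_{\beta_0\in\mathcal B}\mathbb E\left[\mathcal E(\check\eta_n)^{1/4}\right]\le A\,R_n(P)^{1/4}.$$
*The constant $A$ depends on neither $n$ nor $P$. In particular, $\mathcal E(\check\eta_n)=O_p(R_n(P))$.*

*(ii) If $N=\lfloor n^\nu\rfloor$ with $1\le\nu<1+1/(2r)$, then no predictor has excess risk $O_p(n^{-\theta})$ for every $\beta_0\in\mathcal B$ and every $P\in\mathcal P(r,\theta)$ with covariance $C$.*

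## 4 Discussions

The results show that the shortage behind the slower rate is one of curves. By Theorem 4(i), when $C$ is known the rate $N^{-\theta^2}$ can be reached on $\mathcal P(r,\theta)$ with responses for only order $N^\theta$ of the $N$ curves. By Theorem 1, observing the remaining responses does not improve the exponent.

The proofs also show that either of the two conditions of Cai and Yuan alone gives $\mathcal E(\hat\eta_n)=O_p(n^{-\theta})$. For the tail condition this follows from Lemmas 3 and 4. For the kurtosis condition see the end of Section 5.2.

Two questions are left open. We have not determined the exact power of $\log n$ in the adaptive rate. We also do not know whether Theorem 4(i) holds without knowledge of $C$.

## 5 Proofs

### 5.1 Proof of Theorem 1

Fix $a\in[\theta,1)$. We prove the theorem with $n^{-a\gamma}$ in place of $n^{-\theta\gamma}$. Theorem 1 is the case $a=\theta$, and other values are needed for Theorem 3.

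**Step 1: one component of the design.** For large $n$ set
$$J=\lceil\log n\rceil,\qquad M=\lfloor n^{1-a}/J^2\rfloor,\qquad Q=MJ,\qquad t=n^aJ^3\asymp nJ^2/Q,$$
$$k_0=\lceil t^{\gamma/(2r)}\rceil,\qquad k_1=\lceil(nJ)^{1-\theta}\rceil .$$
Then $k_0\to\infty$, $k_0=o(k_1)$ and $Q=o(k_1)$. Let $v=\varphi_{k_0}$ and $s=s_{k_0}\asymp t^{-\gamma}$. Label $\varphi_{k_1+1},\dots,\varphi_{k_1+Q}$ as $e_{c,j}$, for $1\le c\le M$ and $1\le j\le J$. Their eigenvalues are of order $(nJ)^{-\theta}$, and
$$Q/n\le n^{-\theta}/J=o\big((nJ)^{-\theta}\big). \tag{3}$$
Let $V$ be the span of $v$ and the $e_{c,j}$.

Given signs $\zeta_{c,j}\in\{\pm1\}$, define
$$u_{c,0}=v,\qquad u_{c,j}=\sqrt Q\,\zeta_{c,j}e_{c,j}\quad(1\le j\le J),\qquad u_{c,J+1}=0 .$$
The *links* of chain $c$ are $x_{c,j}=u_{c,j}-u_{c,j+1}$, $0\le j\le J$. They sum to $v$, and
$$\sum_{c,j}x_{c,j}\otimes x_{c,j}\preceq4\sum_{c,j}u_{c,j}\otimes u_{c,j}=4M\,v\otimes v+4Q\sum_{c,j}e_{c,j}\otimes e_{c,j}. \tag{4}$$
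Put $p=1/(4n)$, $p_0=1/(nJ)$ and
$$\Delta=T|_V-p\sum_{c,j}x_{c,j}\otimes x_{c,j}-\frac s2\,v\otimes v .$$
By (3) and (4), $\Delta$ is positive definite on $V$ for large $n$.

To generate a random vector $W\in V$, draw a type from the table below and an independent uniform sign $\xi$.

| Type | Probability | Value of $W$ |
|---|---|---|
| link $(c,j)$ | $p$ for each $(c,j)$ | $\xi x_{c,j}$ |
| spike | $p_0$ | $\xi\,(s/(2p_0))^{1/2}v$ |
| completion | $p_0$ | a draw from $N(0,\Delta/p_0)$ |
| empty | the remainder | $0$ |

Then $W$ is centered with covariance $T|_V$. Steps 3 and 4 remain valid if the completion type is merged into the empty type, in which case the covariance is dominated by $T|_V$.

**Step 2: the law of $X$.** Choose $n_1<n_2<\cdots$ in the given infinite set and apply Step 1 to each $n_l$. This gives independent vectors $W_l$ with sign arrays $\zeta^{(l)}$. Let $n_l$ grow so fast that:

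- the index intervals $[k_0,k_1+Q]$ are disjoint, and the indices actually used have density zero;
- $t$ and $nJ$ at least double from one level to the next;
- at level $l$, $\ 4^{-l}s/2\ge n^{-a\gamma}(\log n)^{-3}$, which is possible because $\gamma<1$.

With further independent uniform signs $\xi_k'$, set
$$Z=\sum_lW_l+\sum_{k\text{ unused}}\sqrt{s_k}\,\xi'_k\varphi_k .$$
This vector is centered with covariance $T$.

The functions $\psi_k=s_k^{-1/2}C^{1/2}K^{1/2}\varphi_k$ are orthonormal and satisfy $K^{1/2}C^{1/2}\psi_k=s_k^{1/2}\varphi_k$. Let $X^\perp$ be an independent centered Gaussian element with covariance $C^{1/2}(I-\sum_k\psi_k\otimes\psi_k)C^{1/2}$, so that $K^{1/2}X^\perp=0$. Define
$$X=\sum_ks_k^{-1/2}\langle Z,\varphi_k\rangle C^{1/2}\psi_k+X^\perp .$$
Grouped into independent finite blocks, the series converges in mean square and almost surely. Then $K^{1/2}X=Z$ and $X$ has covariance $C$. Moreover, $X$ is a function of $(Z,X^\perp)$ that does not involve $\zeta=(\zeta^{(l)})_l$. Call its law $P_\zeta$.

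**Step 3: every $P_\zeta$ belongs to $\mathcal P(r,\gamma)$.** Suppose that $\zeta$ is known and there are $m$ observations. We estimate $f$ coordinatewise. The excess risk of an estimate $\tilde f$ is at most $\sum_ks_k\langle\tilde f-f,\varphi_k\rangle^2$. Write $\sigma_1^2=\sigma^2+s_1$.

For unused $k\le m^{1-\theta}$, take the sample mean of $Y\xi'_k/\sqrt{s_k}$. It is unbiased for $\langle f,\varphi_k\rangle$ with variance at most $\sigma_1^2/(ms_k)$. Estimate the other unused coordinates by zero. The unused coordinates then contribute $O(m^{-\theta})$ to the risk.

Now fix a level, and let $y_{c,j}=\langle x_{c,j},f\rangle$. Let $\hat y_{c,j}$ be the sample mean of
$$p^{-1}Y\big(\mathbf 1\{W=x_{c,j}\}-\mathbf 1\{W=-x_{c,j}\}\big).$$
The variable $Y-\langle W,f\rangle$ is centered, is independent of $W$, and has variance at most $\sigma_1^2$. Hence $\hat y_{c,j}$ is unbiased. Different links occur on disjoint events, so for any numbers $w_{c,j}$,
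$$\operatorname{Var}\Big(\sum_{c,j}w_{c,j}\hat y_{c,j}\Big)\le\frac{4n}m\sum_{c,j}w_{c,j}^2\,(y_{c,j}^2+\sigma_1^2). \tag{5}$$
By (4), $\sum_{c,j}(y_{c,j}^2+\sigma_1^2)\lesssim Q$. Telescoping gives
$$\langle f,v\rangle=\frac1M\sum_{c,j}y_{c,j},\qquad\langle f,e_{c,j}\rangle=\frac{\zeta_{c,j}}{\sqrt Q}\sum_{j'\ge j}y_{c,j'} .$$

Substitute $\hat y$ for $y$. By (5), the first estimate has variance $O(nQ/(mM^2))=O(t/m)$, and the variances of the others sum to $O(nJ/m)$. Use the first estimate if $m\ge t$, use the others if $m\ge nJ$, and otherwise use zero. The level then contributes at most a constant times
$$t^{-\gamma}\min(1,t/m)+(nJ)^{-\theta}\min(1,nJ/m).$$
Since $t$ and $nJ$ grow at least geometrically and $0<\gamma\le\theta<1$, the sum over the levels is $O(m^{-\gamma})$. Thus $R_m(P_\zeta)\lesssim m^{-\gamma}$ for all $m$.

**Step 4: the signs cannot be learned.** Let all the $\zeta^{(l)}_{c,j}$, and further signs $\chi_l$, be independent and uniform. At level $l$ put
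$$f^{(l)}=v+Q^{-1/2}\sum_{c,j}\zeta_{c,j}e_{c,j},$$
and let $f=\sum_{l\ge1}2^{-l}\chi_lf^{(l)}$. Then $\|f\|^2=2/3$. Since $\langle u_{c,j},f^{(l)}\rangle=1$ for $0\le j\le J$,
$$\langle x_{c,j},f\rangle=2^{-l}\chi_l\,\mathbf 1\{j=J\}. \tag{6}$$

Fix $l$ and take a sample of size $n=n_l$. Let $G_l$ be the event that, at level $l$, no observation has the spike or completion type and every chain has an unobserved link. A given chain is completely observed with probability at most $(np)^{J+1}$. Therefore
$$\mathbb P(G_l^c)\le2/J+M4^{-J-1}\to0 .$$

Condition on all the randomness except $\chi_l$, $\zeta^{(l)}$ and the level-$l$ signs $\xi_1,\dots,\xi_n$ of the observations. Suppose that $G_l$ holds, and let $j_c$ be the first unobserved link of chain $c$. Consider the map that reverses

- the sign $\chi_l$;
- the signs $\zeta^{(l)}_{c,j}$ with $j>j_c$;
- the sign $\xi_i$ of each observation whose type is a link $(c,j)$ with $j>j_c$.

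This map is an involution and preserves the uniform law of these signs.

It also leaves the data unchanged. A link with $j<j_c$ is not altered, and by (6) it contributes zero to the response. For $j>j_c$, both $x_{c,j}$ and $\xi_i$ are reversed, so $\xi_ix_{c,j}$ is unchanged. Its contribution $2^{-l}\chi_l\xi_i\mathbf 1\{j=J\}$ to the response is unchanged too. Thus $\tilde\eta_n$ is the same function under two paired configurations.

Let $P^{\mathrm{sp}}$ be the law of $X^*$ given that its level-$l$ type is the spike. This law is the same under both configurations, and both design laws are at least $p_0P^{\mathrm{sp}}$ as measures. Under $P^{\mathrm{sp}}$, the two regression functions differ in absolute value by $2^{1-l}(s/(2p_0))^{1/2}$. By the triangle inequality in $L_2(P^{\mathrm{sp}})$, at least one of the two configurations has $\mathcal E(\tilde\eta_n)\ge4^{-l}s/2$.

Let $\pi_l(\zeta,\chi)$ be the probability, given $(\zeta,\chi)$, that $\mathcal E(\tilde\eta_{n_l})\ge n_l^{-a\gamma}(\log n_l)^{-3}$. We have shown that $\mathbb E\pi_l\ge\mathbb P(G_l)/2$. The reverse Fatou lemma gives $\mathbb E\limsup_l\pi_l\ge1/2$. Hence some fixed $(\zeta,\chi)$ has $\limsup_l\pi_l\ge1/2$. Take $P=P_\zeta$ and $\beta_0=K^{1/2}f$. ∎

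### 5.2 Proof of Theorem 2

Write $\rho=n^{-\theta}$ and $\tau(x)=\min(x^2,1)$. Let $H(g)=\mathbb E\,\tau(\langle Z,g\rangle)$, and let $H_n(g)$ be the corresponding sample mean. Define
$$\omega_P(u)=\sup\{\|g\|_T^2:\ \|g\|\le1,\ H(g)\le u\}.$$
This is a version of the Hellinger modulus of Donoho and Liu (1991). We use three lemmas.

**Lemma 1** *With $c_\sigma=\min(1,8\sigma^2)/2$, we have $\omega_P(c_\sigma/m)\le32R_m(P)$ for all $m\ge1$.*

**Lemma 2** *Under (2), for each $\delta>0$ there is $A$ such that, with probability at least $1-\delta$, $H(g)\le8H_n(g)+A\rho$ for all $\|g\|\le1$.*

**Lemma 3** *Under (2), for each $\delta>0$ there is $A$ such that, for all large $n$, all $\mu>0$ and all $\beta_0\in\mathcal B$,*
$$\mathbb P\left\{T\preceq\mu(I+T_n/\rho)\ \text{ and }\ \mathcal E(\hat\eta_n)>A\mu\right\}\le\delta .$$

If $\|g\|^2+\langle g,T_ng\rangle/\rho=1$, then $\|g\|\le1$ and $H_n(g)\le\rho$. On the event of Lemma 2 it follows that $H(g)\le A'\rho$, where $A'=A+8$. By homogeneity,
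$$T\preceq\omega_P(A'\rho)\,(I+T_n/\rho). \tag{7}$$
By Lemma 1, $\omega_P(A'\rho)\le32R_m(P)$ whenever $1\le m\le c_\sigma n^\theta/A'$. Lemma 3 completes the proof. ∎

For the claim in Section 4, suppose that $\mathbb E\langle Z,g\rangle^4\le c\|g\|_T^4$ for all $g$. Since $\tau(x)\ge x^2-x^4/4$, we have $H(g)\ge\|g\|_T^2/2$ when $\|g\|_T^2\le2/c$. Otherwise, shrinking $g$ gives $H(g)\ge1/c$. So $\omega_P(u)\le2u$ for $u<1/c$, and (7) with Lemma 3 yields the rate $n^{-\theta}$.

### 5.3 Proof of Theorem 3

(i) We use the following consequence of truncation and matrix concentration.

**Lemma 4** *If $\mathbb E\|Z\|^q<\infty$ with $q\ge2$, then for each $\delta>0$ there is $A$ such that $T\preceq2T_n+An^{2/q-1}I$ with probability at least $1-\delta$.*

Lemma 3 with $\mu=\max(2\rho,An^{2/q-1})$ gives the exponent $\min(\theta,1-2/q)$. Theorem 2 gives the exponent $\theta^2$. The larger of the two is $\kappa(q)$.

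(ii) Write $\kappa=\kappa(q)$, so that $\theta^2\le\kappa<\theta$ and $q/2\le1/(1-\kappa)$. Use the construction of Section 5.1 with $\gamma=\theta$ and $a=\kappa/\theta$, without the completion type.

The covariance of $X$ is now dominated by $C$. The covariance of $Z$ is dominated by $T$ and retains all unused eigenpairs of $T$. Since the used indices have density zero, its $k$th eigenvalue lies between $s_{2k}$ and $s_k$ for large $k$. Hence (2) holds, and Steps 3 and 4 give every assertion except the moment bound.

At one level, $s\asymp n^{-\kappa}J^{-3\theta}$ and $Q\le n^{1-a}/J$. Therefore
$$\mathbb E\|W\|^q\lesssim\frac{Q^{1+q/2}}n+(nJ)^{q/2-1}s^{q/2}\lesssim\frac{n^{(1-a)(1+q/2)-1}+n^{(1-\kappa)q/2-1}}{J},$$
where we used $3\theta>1$. The second exponent of $n$ is nonpositive. The first is nonpositive provided that
$$(1-\kappa/\theta)(2-\kappa)\le1-\kappa,\qquad\text{that is,}\qquad\kappa(2-\kappa)\ge\theta .$$
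This holds because $\kappa\ge\theta^2$ and, for $\theta\ge2/3$,
$$\theta^2(2-\theta^2)-\theta=\theta(1-\theta)(\theta^2+\theta-1)>0 .$$
Thus $\mathbb E\|W\|^q\to0$ as $n\to\infty$, and the $n_l$ can be chosen so that also $(\mathbb E\|W_l\|^q)^{1/q}\le2^{-l}$. The unused coordinates have total squared norm at most $\operatorname{tr}T$. Minkowski's inequality gives $\mathbb E\|Z\|^q<\infty$. ∎

### 5.4 Proof of Theorem 4

(i) Write $D=\lceil n^{1/(2r)}\rceil$ and $R=R_n(P)$. Lemma 1, applied to a small multiple of $\varphi_1/\sqrt n$, gives $R\gtrsim1/n\gtrsim s_{D+1}$. Let $\Pi$ be the projection onto $V_D=\operatorname{span}(\varphi_1,\dots,\varphi_D)$.

Split the curves into $D$ batches of size $n$, the first being the labeled batch. Let $\mathbf Z_b:\mathcal L_2\to\mathbb R^n$ map $f$ to its inner products with the $Z_i$ in batch $b$. For a linear map $L:\mathbb R^n\to V_D$, put
$$E_b(L,f)=\|L\mathbf Z_bf-f\|_T+\sigma\|T^{1/2}L\|_{\rm HS},$$
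where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Choose $(L_1,\dots,L_D)$ to minimize
$$\Phi(L_1,\dots,L_D)=\sup_{\|f\|\le1}\frac1D\sum_{b=1}^DE_b(L_b,f)^{1/2}.$$
This function is continuous and coercive on a finite dimensional space, so a measurable minimizer exists. We select it after a uniformly random relabeling of the batches, which makes the pairs $(\mathbf Z_b,L_b)$ exchangeable.

Define $\check\eta_n(X)=\langle Z,L_1\mathbf Y\rangle$, where $\mathbf Y$ is the response vector. Averaged over the noise, its excess risk is at most $E_1(L_1,f)^2$. By Jensen's inequality and exchangeability,
$$\mathbb E\,\mathcal E(\check\eta_n)^{1/4}\le\mathbb E\,E_1(L_1,f)^{1/2}\le\mathbb E\min\Phi. \tag{8}$$

We bound the minimum using a rule that knows $P$. The next lemma is essentially due to Pathak, Wainwright and Xiao (2024); a short proof is included in the Appendix.

**Lemma 5** *There is a measurable rule $L^\circ=L^\circ(\mathbf Z_1)$ such that, for all $f\in V_D$ with $\|f\|\le1$,*
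$$\mathbb E\|L^\circ\mathbf Z_1f-f\|_T^2+\sigma^2\,\mathbb E\|T^{1/2}L^\circ\|^2_{\rm HS}\le10R .$$

Set $L_b^\circ=L^\circ(\mathbf Z_b)$ and
$$F_b=T^{1/2}(L^\circ_b\mathbf Z_b-I)\Pi,\qquad F_b'=\mathbf Z_b(I-\Pi),\qquad w_b=\|T^{1/2}L_b^\circ\|_{\rm HS}.$$
For $\|f\|\le1$,
$$E_b(L_b^\circ,f)\le\|F_bf\|+w_b(\sigma+\|F'_bf\|)+\sqrt{s_{D+1}}. \tag{9}$$

For independent identically distributed operators $S_b$ with values in a Euclidean space,
$$\mathbb E\sup_{\|f\|\le1}\frac1D\sum_b\|S_bf\|\le\sup_{\|f\|\le1}\mathbb E\|S_1f\|+\Big(\frac{2\pi}D\,\mathbb E\|S_1\|_{\rm HS}^2\Big)^{1/2}. \tag{10}$$
Indeed, Gaussian symmetrization bounds the expected deviation by $\sqrt{2\pi}D^{-1}\mathbb E\sup_f\sum_bg_b\|S_bf\|$, with standard normal $g_b$. By the Sudakov–Fernique inequality, the last expectation is at most $\mathbb E\|\sum_bS_b^*\mathbf g_b\|$, with standard normal vectors $\mathbf g_b$. This is at most $(D\,\mathbb E\|S_1\|^2_{\rm HS})^{1/2}$.

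Lemma 5 gives $\mathbb E\|F_1f\|^2\le10R$ for $\|f\|\le1$, and hence $\mathbb E\|F_1\|_{\rm HS}^2\le10RD$. So (10) is $O(\sqrt R)$ for $S_b=F_b$. Also
$$\mathbb E\|F'_1f\|^2\le ns_{D+1}\lesssim1,\qquad\mathbb E\|F'_1\|^2_{\rm HS}=n\sum_{k>D}s_k\lesssim D,$$
so (10) is $O(1)$ for $S_b=F_b'$. Finally, $\mathbb Ew_1\lesssim\sqrt R$.

Take square roots in (9) and apply the Cauchy–Schwarz inequality, first over $b$ and then in expectation. This gives
$$\mathbb E\min\Phi\le\Big(\mathbb E\sup_f\frac1D\sum_b\|F_bf\|\Big)^{1/2}+(\mathbb Ew_1)^{1/2}\Big(\sigma+\mathbb E\sup_f\frac1D\sum_b\|F'_bf\|\Big)^{1/2}+s_{D+1}^{1/4}\lesssim R^{1/4}.$$
With (8), this proves (i).

(ii) Such a predictor can be computed from $N$ fully labeled observations. Apply Theorem 1 with $\gamma=\theta$ along the sample sizes $N=\lfloor n^\nu\rfloor$. Since $\nu\theta<1$, the resulting lower bound $N^{-\theta^2}(\log N)^{-3}$ is of larger order than $n^{-\theta}$. ∎

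## Appendix – Auxiliary Results

Throughout, $d=\lceil n^{1-\theta}\rceil$. By (2), $s_d\asymp d/n\asymp\rho$ and $\sum_{k>d}s_k\lesssim d\rho$.

### Proof of Lemma 1

Let $\|g\|\le1$ and $H(g)\le c_\sigma/m$. For one observation, the Hellinger affinity between the models $f=0$ and $f=g$ is
$$\mathbb E\exp\{-\langle Z,g\rangle^2/(8\sigma^2)\}\ge1-\frac{H(g)}{2c_\sigma}\ge1-\frac1{2m}.$$
For $m$ observations it is at least $1/2$, so the minimum of the two sample densities has integral at least $1/8$. For any prediction function, the two excess risks sum to at least $\|g\|_T^2/2$. Hence $2R_m(P)\ge\|g\|_T^2/16$. ∎

### Proof of Lemma 2

Let $\mathcal N$ be a maximal subset of the unit ball of $\operatorname{span}(\varphi_1,\dots,\varphi_d)$ that is $\sqrt{s_d}$-separated in $\|\cdot\|_T$. Comparing volumes and using (2) and $d!\ge(d/e)^d$, we get
$$|\mathcal N|\le3^d\prod_{k\le d}(s_k/s_d)^{1/2}\le e^{O(d)}.$$
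Each $g$ with $\|g\|\le1$ can be written as $g_0+u$, with $g_0\in\mathcal N$ and
$$u\in\mathcal U=\{u:\ \|u\|\le2,\ \|u\|_T^2\le2s_d\}.$$

Chernoff's inequality gives $\mathbb P\{H_n(g_0)<H(g_0)/2\}\le e^{-nH(g_0)/8}$. So, with probability at least $1-\delta/2$,
$$H(g_0)\le2H_n(g_0)+\frac8n\log\frac{2|\mathcal N|}\delta\qquad\text{for all }g_0\in\mathcal N .$$

The function $\tau$ is 2-Lipschitz. By symmetrization with uniform signs $\xi_i$ and contraction,
$$\mathbb E\sup_{\mathcal U}H_n\le2s_d+4\,\mathbb E\sup_{u\in\mathcal U}\Big\langle\frac1n\sum_i\xi_iZ_i,u\Big\rangle\le2s_d+4\sqrt{\frac{2s_dd}n}+8\Big(\frac1n\sum_{k>d}s_k\Big)^{1/2}\lesssim\rho .$$
Here the first $d$ coordinates of $u$ are controlled by $\|u\|_T$ and the others by $\|u\|$. By Markov's inequality, $\sup_{\mathcal U}H_n\lesssim\rho/\delta$ with probability at least $1-\delta/2$.

Since $\tau(x+y)\le2\tau(x)+2\tau(y)$, we have $H(g)\le2H(g_0)+4s_d$ and $H_n(g_0)\le2H_n(g)+2H_n(u)$. Combining these bounds proves the lemma. ∎

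### Proof of Lemma 3

By the variational characterization of sums of eigenvalues,
$$n\Lambda_n^2(\sqrt\rho)\le d\rho+\sum_{k>d}\hat s_k\le d\rho+\sum_{k>d}\langle\varphi_k,T_n\varphi_k\rangle .$$
The right side has mean $O(n\rho^2)$. So for some $A_1\ge1$, the event $\Lambda_n^2(\sqrt\rho)\le A_1\rho^2$ has probability at least $1-\delta/2$. We work on this event.

The function $\Lambda_n$ is nondecreasing and $\Lambda_n(x)/x$ is nonincreasing. Hence $\Lambda_n(x)\le\sqrt{A_1\rho}\,x+A_1\rho$ for all $x$, and so $\hat\rho\le A_1\rho\le1$ for large $n$. Taking $x=\sqrt{\hat\rho}$ in the definition of $\hat\rho$ gives
$$\sum_k\frac{\hat s_k}{\hat s_k+\hat\rho}\le\frac{n\Lambda_n^2(\sqrt{\hat\rho})}{\hat\rho}\le4n\hat\rho .$$

If also $T\preceq\mu(I+T_n/\rho)$, then $T\preceq\mu A_1(T_n+\hat\rho I)/\hat\rho$. Both events, and $\hat\rho$ itself, depend only on the curves. Since
$$\hat f-f=(T_n+\hat\rho I)^{-1}\Big(\frac1n\sum_i\epsilon_iZ_i-\hat\rho f\Big),$$
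we obtain on these events
$$\mathbb E[\mathcal E(\hat\eta_n)\mid X_1,\dots,X_n]\le\frac{\mu A_1}{\hat\rho}\Big(\hat\rho+\frac{\sigma^2}n\sum_k\frac{\hat s_k}{\hat s_k+\hat\rho}\Big)\le\mu A_1(1+4\sigma^2).$$
Markov's inequality finishes the proof. ∎

### Proof of Lemma 4

We use Theorem 7.7.1 of Tropp (2015). It states that if $B_i$ are independent centered symmetric matrices with $\lambda_{\max}(B_i)\le L$ and $\sum_i\mathbb EB_i^2\preceq\Gamma$, then for $x\ge\|\Gamma\|^{1/2}+L/3$,
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iB_i\Big)\ge x\Big\}\le\frac{4\operatorname{tr}\Gamma}{\|\Gamma\|}\exp\Big(-\frac{x^2/2}{\|\Gamma\|+Lx/3}\Big).$$

Let $U$ be a finite dimensional random vector with $\|U\|^2\le u$ and $\mathbb P(U\ne0)\le p$. Let $\Sigma=\mathbb E\,U\otimes U$, with sample version $\Sigma_n$. For $h\ge16$ put
$$\tilde U=\Big(\Sigma+\frac{hu}nI\Big)^{-1/2}U,\qquad\tilde\Sigma=\mathbb E\,\tilde U\otimes\tilde U,\qquad B_i=\frac{\tilde\Sigma-\tilde U_i\otimes\tilde U_i}n .$$
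Since $\|\tilde U\|^2\le n/h$, we have $\lambda_{\max}(B_i)\le1/h$, $\sum_i\mathbb EB_i^2\preceq\tilde\Sigma/h$ and $\operatorname{tr}\tilde\Sigma\le np$. Also $\tilde\Sigma\preceq I$.

Form $\Gamma$ by raising the largest eigenvalue of $\tilde\Sigma$ to one and dividing by $h$. Taking $x=1/2$ gives
$$\mathbb P\Big\{\Sigma\preceq2\Sigma_n+\frac{hu}nI\Big\}\ge1-4(1+np)e^{-h/10}. \tag{11}$$
This bound does not involve the dimension. It extends to $\mathcal L_2$ through increasing finite dimensional projections, for which the events in (11) decrease.

Let $u_j=2^{-j}n^{2/q}$ and $m_q=\mathbb E\|Z\|^q$. For each $j\ge0$, apply (11) to $U=Z\mathbf 1\{u_{j+1}<\|Z\|^2\le u_j\}$ with $h=A_2(j+1)$. By Markov's inequality we may take $np=m_q2^{(j+1)q/2}$. For large $A_2$ the failure probabilities sum to at most $\delta$, while the terms $hu_j/n$ sum to $4A_2n^{2/q-1}$. The part of $T$ coming from $\|Z\|^2>u_0$ has trace at most $m_qu_0^{1-q/2}=m_qn^{2/q-1}$. Adding these inequalities proves the lemma. ∎

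### Proof of Lemma 5

All operators are restricted to $V_D$, and $\mathbf Z=\mathbf Z_1$. For $\Omega\succeq0$ with $\operatorname{tr}\Omega\le1$, define
$$\Psi(L,\Omega)=\mathbb E\|T^{1/2}(L\mathbf Z-I)\Omega^{1/2}\|^2_{\rm HS}+\sigma^2\,\mathbb E\|T^{1/2}L\|^2_{\rm HS}.$$
Here $L$ ranges over the convex set of measurable rules with $\Psi(L,I/D)<\infty$. For $\Omega\succ0$, the minimum over $L$ is the Bayes risk under the prior $N(0,\Omega)$, namely
$$\mathbb E\operatorname{tr}\big[T(\Omega^{-1}+\sigma^{-2}\mathbf Z^*\mathbf Z)^{-1}\big].$$

Let $\lambda_j$ be the eigenvalues of $\Omega$. Give $f$ independent coordinates in the eigenbasis of $\Omega$, with densities proportional to $\cos^2(\pi x/(2\sqrt{\lambda_j}))$ on $[-\sqrt{\lambda_j},\sqrt{\lambda_j}]$. This prior is supported in the unit ball and has Fisher information $\pi^2\Omega^{-1}$.

Projecting a predictor in $L_2(P)$ onto $\{\langle Z,g\rangle:g\in V_D\}$ cannot increase its excess risk for $f\in V_D$, so it suffices to consider estimators of $f$. By the matrix inequality of Van Trees (1968), the mean squared error matrix of any estimator, conditionally on the curves, dominates
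$$(\pi^2\Omega^{-1}+\sigma^{-2}\mathbf Z^*\mathbf Z)^{-1}\succeq\pi^{-2}(\Omega^{-1}+\sigma^{-2}\mathbf Z^*\mathbf Z)^{-1}.$$
Hence $\inf_L\Psi(L,\Omega)\le\pi^2R$. This extends to singular $\Omega$, because $\Psi(L,(1-\varepsilon)\Omega+\varepsilon I/D)\ge(1-\varepsilon)\Psi(L,\Omega)$.

The function $\Psi$ is convex in $L$. It is affine and continuous in $\Omega$, which ranges over a compact convex set. The minimax theorem (Fan, 1953) therefore gives
$$\inf_L\max_\Omega\Psi(L,\Omega)\le\pi^2R<10R .$$
Choose $L^\circ$ with $\max_\Omega\Psi(L^\circ,\Omega)\le10R$, and take $\Omega=f\otimes f$. ∎
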